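\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Lower Bounds for Sequential MCMC]{Non-asymptotic Lower Bounds for Sequential MCMC and the Cost of Normalizing Product Measures by Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65C05, 65C35, 60J22}
\keywords{Sequential Monte Carlo, tempering, normalizing constant, spectral gap, dimension dependence, Feynman-Kac formula}

\begin{abstract}
We determine, up to constant factors, the cost of estimating a normalizing constant by Sequential MCMC with tempering between $d$-fold product measures. We assume that the one-dimensional Hamiltonian is bounded from below and that the MCMC kernels act coordinatewise and contract variances by a fixed factor. The lower bound holds in probability, for every deterministic monotone schedule and every unbiased resampling scheme. The optimal cost is always $o(d^3)$, every exponent in $[2,3)$ occurs, and a Gaussian initial distribution with a smooth convex Hamiltonian can bring the cost arbitrarily close to $d^3$. Hence the exponent in Schweizer's $O(d^3)$ bound for the weighted particle measure cannot be lowered under his hypotheses, although quadratic cost is known for bounded Hamiltonians.
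\end{abstract}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods sample from a distribution without using its normalizing constant. In statistical physics and in Bayesian model choice, however, that constant is often the quantity of interest. Sequential MCMC methods (Del Moral, Doucet and Jasra \cite{DDJ06}) estimate it by passing $N$ particles through distributions $\mu_0,\ldots,\mu_n$, with a resampling step and an MCMC step at each level. The usual choice is tempering: $\mu_k$ has density proportional to $\exp(-\beta_kH)$ with respect to an initial distribution $\pi$, for a Hamiltonian $H$ and a schedule $0=\beta_0\le\ldots\le\beta_n=1$.\bigskip

The standard test of such a method in high dimensions is to replace every measure and every kernel by its $d$-fold product. One move of one particle then costs $d$. Building on Eberle and Marinelli \cite{EM13}, Schweizer \cite{S12} proved error bounds for the weighted particle measure, whose total mass is the estimate of the normalizing constant divided by its true value. His bounds need a spectral gap, hyperboundedness and an upper bound on relative densities, but no lower bound on these densities. Thus $H$ may be unbounded from above. For product measures he arrived at a cost of $O(d^3)$, with one factor $d$ each for the moves, the levels and the particles.\bigskip

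Other work suggests that the right order is $d^2$. Beskos, Crisan and Jasra \cite{BCJ14} proved stability at this cost as $d\to\infty$ with $N$ fixed, and with Whiteley \cite{BCJW14} they computed the limiting error of the normalizing constant for bounded $H$. Le Fay, Chopin and Vihola \cite{LCV26}, continuing Marion, Mathews and Schmidler \cite{MMS23}, obtained finite-sample bounds of the corresponding order for log-concave and log-smooth targets, up to mixing times and logarithms. One might therefore expect that the third factor $d$ in \cite{S12} can be removed by a better proof or a better schedule.\bigskip

We show that it cannot, and we find the exact order for every $H$. Normalize $H$ to have essential infimum zero, fix $b>0$ with $\pi(b\le H<2b)>0$, and put
\begin{equation}\label{Lambda}
p_i=\pi\big(2^ib\le H<2^{i+1}b\big),\qquad \Lambda_d=\sum_{i=0}^\infty\min\big(dp_i,\sqrt{dp_i}\,\big).
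\end{equation}
Assume that the one-dimensional kernels contract variances by a fixed factor. Theorem \ref{thmMain} shows that, in large dimension, the least cost of relative accuracy $\varepsilon$ for the normalizing constant is of order
\[
d\,\Lambda_d^2/\varepsilon^2 .
\]
Multinomial Resampling attains this order. At cost $o(d\Lambda_d^2)$, the ratio of the estimate to the true value tends to zero in probability, whatever the schedule and the unbiased resampling scheme. The cost is quadratic if and only if $\sum_i\sqrt{p_i}<\infty$, and it is always $o(d^3)$. Theorem \ref{thmCubic} shows that nothing better than $o(d^3)$ holds in general, even for Gaussian $\pi$ and smooth convex $H$, where all hypotheses of \cite{S12} can be met. The intermediate exponents appear in a familiar model: for Poisson counts with a Student prior with $s<1$ degrees of freedom on the log-intensities, the cost is of order $d^{1+2/(1+s)}$.\bigskip

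The form of $\Lambda_d$ has a simple explanation. Doubling $\beta$ from $2^{-i-1}$ to $2^{-i}$ suppresses states with energy of order $2^i$, and a particle has about $dp_i$ coordinates in such states. If $dp_i$ is large, only the fluctuations of this number matter, and $\sqrt{dp_i}$ levels suffice. If $dp_i$ is small, there is no such averaging. A particle is occasionally penalized for a single coordinate, and these risks add up over $i$.\bigskip

Our main tool, Theorem \ref{thmLower}, is a lower bound on the mean absolute error of a general particle system with finitely many particles. Its proof uses three earlier ideas. Webber, Aristoff and Simpson \cite{WAS20} bounded the variance of splitting methods from below by the noise of their mutation steps. Chatterjee and Diaconis \cite{CD18} analyzed importance sampling through the log-likelihood ratio under the target. The change of measure along an ancestral line is familiar from \cite{LPP95,ADH10}. Our upper bound starts from the second moment expansion of C\'erou, Del Moral and Guyader \cite{CDG11}. It needs neither hyperboundedness nor a large spectral gap. As a by-product, it gives polynomial dimension dependence under one-dimensional drift and minorization conditions (Corollary \ref{corDrift}), which \cite{S12} raised as a question with reference to Whiteley \cite{W12}.\bigskip

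The closest earlier lower bound we know of is that of Syed, Bouchard-C\^ot\'e, Chern and Doucet \cite{SBCD24}. In an idealized model with independent incremental weights, under moment conditions and in the limit of dense schedules, they bound $nN$ times the variance from below by the squared Fisher-Rao length of the path. For product measures this gives quadratic cost. Ge, Lee and Lu \cite{GLL20} showed that any algorithm needs $d^{1-o(1)}$ queries on some log-concave targets, and \cite{LCV26} contains an asymptotic lower bound for waste-free samplers. The role of the number of energy scales in the length of a schedule is known from the work of \v{S}tefankovi\v{c}, Vempala and Vigoda \cite{SVV09} on discrete partition functions.\bigskip

Our lower bounds concern the weighted particle measure along deterministic schedules. They say nothing about the unweighted particle approximation, about biased estimators, or about methods which exploit the product structure. Section \ref{secPre} fixes the setting, and Section \ref{secLower} proves the general lower bound. Section \ref{secProd} treats product measures, and Section \ref{secTemp} relates tempering schedules to $\Lambda_d$. Section \ref{secDim} combines these results and gives the examples.

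\section{Preliminaries}\label{secPre}

\subsection{Notation}
Let $E$ be a Polish space and $B(E)$ the space of bounded measurable functions on $E$, with norm $\|\cdot\|_{\sup}$. We write $\mu(f)=\int f\,d\mu$ and $K(f)(x)=\int f(y)K(x,dy)$. Moreover, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The letters $c$ and $C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{The Measure-Valued Model}
Let $\mu_0,\ldots,\mu_n$ be probability measures on $E$ such that $\mu_k$ has a positive density $g_k\in B(E)$ with respect to $\mu_{k-1}$. For $1\le k\le n$, let $K_k$ be a Markov kernel with stationary distribution $\mu_k$. We also set $K_0(x,\cdot)=\mu_0$. The Feynman-Kac propagator is defined by
\[
q_{k-1,k}(f)=g_kK_k(f),\qquad q_{j,k}=q_{j,j+1}\circ\cdots\circ q_{k-1,k},\qquad q_{k,k}(f)=f,
\]
and satisfies $\mu_j(q_{j,k}(f))=\mu_k(f)$. Put $h_k=q_{k,n}(1)$. Then $h_k>0$, $\mu_k(h_k)=1$ and $h_{k-1}=g_kK_k(h_k)$, so that
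\begin{equation}\label{gh}
g_k-1=(h_{k-1}-1)-g_kK_k(h_k-1).
\end{equation}

Let $X_0,\ldots,X_n$ be the coordinates under the probability measure
\[
\Q(dx_0,\ldots,dx_n)=\mu_0(dx_0)\prod_{k=1}^ng_k(x_{k-1})K_k(x_{k-1},dx_k).
\]
To treat level $0$ like the others, we add an independent variable $X_{-1}$ with law $\mu_0$. For $0\le k\le n$, the pair $(X_{k-1},X_k)$ then has the law
\begin{equation}\label{pair}
h_k(y)\,J_k(dx,dy),\qquad\text{where }J_k(dx,dy)=\mu_k(dx)K_k(x,dy).
\end{equation}
Both marginals of $J_k$ equal $\mu_k$. Our lower bounds are expressed through
\[
R_k=\frac{h_k(X_k)}{K_k(h_k)(X_{k-1})}\qquad\text{and}\qquad S=\sum_{k=0}^n\log_+R_k .
\]
Thus $R_k$ is the factor by which the $k$-th move changes the expected final weight of a path.\bigskip

Write $\sigma_k(f)=\Var_{\mu_k}(f)^{1/2}$. The following condition is Assumption 4 of \cite{S12}, with $\rho=1-\lambda^2$. We do not require reversibility.

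\begin{ass}\label{assGap}
There is $\lambda\in[0,1)$ such that $\sigma_k(K_k(f))\le\lambda\,\sigma_k(f)$ for all $k$ and all $f\in B(E)$.
\end{ass}

\subsection{The Interacting Particle System}\label{secIPS}
Fix population sizes $N_0,\ldots,N_n$, and call $W=N_0+\ldots+N_n$ the \emph{work}. A \emph{particle system} is any procedure of the following form, where $\F_k$ denotes the history up to the end of level $k$.
\begin{itemize}
\item[(i)] Draw $\xi_0^1,\ldots,\xi_0^{N_0}$ independently from $\mu_0$, and give them weights $w_0^i=1/N_0$.
\item[(ii)] For $k=1,\ldots,n$,
\begin{itemize}
\item[(a)] choose parents $\alpha_k^i\in\{1,\ldots,N_{k-1}\}$ and weights $w_k^i\ge0$, $1\le i\le N_k$, by any random rule such that for every $j$
\[
\E\Big[\sum_{i:\,\alpha_k^i=j}w_k^i\;\Big|\;\F_{k-1}\Big]=w_{k-1}^j\,g_k(\xi_{k-1}^j);
\]
\item[(b)] given everything so far, draw the $\xi_k^i$ independently from $K_k(\hat\xi_k^i,\cdot)$, where $\hat\xi_k^i=\xi_{k-1}^{\alpha_k^i}$.
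\end{itemize}
\end{itemize}
The weighted particle measure is $\nu_k(f)=\sum_iw_k^if(\xi_k^i)$. Since the $g_k$ are normalized, $\nu_n(1)-1$ is the relative error in the normalizing constant.\bigskip

Under \emph{Multinomial Resampling}, $N_k=N$, the parents are drawn independently with probabilities proportional to $g_k(\xi_{k-1}^j)$, and $w_k^i=\nu_{k-1}(g_k)/N$. Then $\nu_n$ is the measure $\nu_n^N$ of \cite{S12}. \emph{Annealed Importance Sampling} (Neal \cite{N01}) is the case $\alpha_k^i=i$, $w_k^i=w_{k-1}^ig_k(\xi_{k-1}^i)$. Residual and systematic resampling, adaptive resampling times and look-ahead weights are also covered.

\begin{lem}\label{lemLine}
We have $\E[\nu_n(1)|\F_k]=\nu_k(h_k)$ and $\E[\nu_n(1)]=1$. Define a probability measure on pairs of a run $\omega$ and a final particle $i$ by $\widetilde\PP(d\omega,\{i\})=w_n^i(\omega)\PP(d\omega)$, and let $I_k$ be the index of the ancestor of $i$ at level $k$. Under $\widetilde\PP$, the line $(\xi_0^{I_0},\ldots,\xi_n^{I_n})$ has law $\Q$. For non-negative $\F_k$-measurable $Y_1,\ldots,Y_{N_k}$,
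\begin{equation}\label{manytoone}
\widetilde\E[Y_{I_k}]=\E\Big[\sum_jw_k^j\,h_k(\xi_k^j)\,Y_j\Big].
\end{equation}
\end{lem}

\begin{proof}
For non-negative functions $f_j$ on $E$ which may depend on $\F_{l-1}$, steps (b) and (a) give
\[
\E\Big[\sum_iw_l^if_{\alpha_l^i}(\xi_l^i)\,\Big|\,\F_{l-1}\Big]=\sum_jw_{l-1}^j\,q_{l-1,l}(f_j)(\xi_{l-1}^j).
\]
All claims follow by applying this identity for $l=n,n-1,\ldots$ in turn.
\end{proof}

\section{Non-asymptotic Lower Bounds}\label{secLower}

We use Burkholder's weak-type inequality (\cite{B73}, Theorem 3.1): a martingale $(M_j)$ with $M_0=0$ and increments $\Delta_j$ satisfies
\begin{equation}\label{burk}
\PP\Big[\sum_j\Delta_j^2>a^2\Big]\le\frac3a\,\sup_j\E|M_j|\qquad\text{for all }a>0.
\end{equation}
The next theorem needs no mixing condition.

\begin{thm}\label{thmLower}
Consider a particle system with work $W$, and let $\varepsilon=\E|\nu_n(1)-1|$. Then for all $y>0$
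\begin{equation}\label{lower1}
\Q[S\ge y]\le\frac\varepsilon2+5\Big(\frac{\varepsilon\sqrt W}{y}\Big)^{2/5}.
\end{equation}
Moreover,
\begin{equation}\label{lower2}
\Var(\nu_n(1))\ge\frac{\E_\Q[S]^2}{W}.
\end{equation}
\end{thm}

\begin{proof}
Define
\[
\Delta_k^i=w_k^i\big(h_k(\xi_k^i)-K_k(h_k)(\hat\xi_k^i)\big),\qquad R_k^i=\frac{h_k(\xi_k^i)}{K_k(h_k)(\hat\xi_k^i)},
\]
where $K_0(h_0)\equiv1$. Refine the filtration so that each level first reveals the parents and weights, and then the new positions one at a time. The conditional expectations of $\nu_n(1)-1$ form a martingale which is bounded by $\varepsilon$ in $L_1$. By Lemma \ref{lemLine}, its increment upon revealing $\xi_k^i$ is $\Delta_k^i$. Also $\E[R_k^i]=1$.

Consider the increasing, $(\F_k)$-adapted process
\[
A_k=\sum_{l=0}^k\sum_iw_l^i\,h_l(\xi_l^i)\log_+R_l^i,\qquad A_{-1}=0 .
\]
For $r\ge1$ we have $\log r\le\sqrt r\,(1-1/r)$, and $w_k^ih_k(\xi_k^i)(1-1/R_k^i)=\Delta_k^i$. Therefore
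\begin{equation}\label{An}
A_n\le\sum_{k,i}|\Delta_k^i|\sqrt{R_k^i}\le\Big(\sum_{k,i}(\Delta_k^i)^2\Big)^{1/2}\Big(\sum_{k,i}R_k^i\Big)^{1/2}.
\end{equation}
By Lemma \ref{lemLine}, the variable $\widetilde S=\sum_k\log_+R_k^{I_k}$ has under $\widetilde\PP$ the same law as $S$ under $\Q$, and $\widetilde\E[\widetilde S]=\E[A_n]$. The Cauchy-Schwarz inequality and the orthogonality of martingale increments now give (\ref{lower2}).

For (\ref{lower1}), let $a,\theta>0$ and $x=a\sqrt{W/\theta}$. By (\ref{An}), (\ref{burk}) and Markov's inequality, $\PP[A_n>x]\le3\varepsilon/a+\theta$. The law of the run under $\widetilde\PP$ has density $\nu_n(1)$ with respect to $\PP$, and $\E[(\nu_n(1)-1)_+]=\varepsilon/2$. Hence
\[
\widetilde\PP[A_n>x]\le\frac\varepsilon2+\frac{3\varepsilon}a+\theta .
\]
On the other hand, (\ref{manytoone}) yields
\[
\widetilde\E\big[\widetilde S\,1_{\{A_n\le x\}}\big]\le\sum_k\widetilde\E\big[\log_+R_k^{I_k}\,1_{\{A_k\le x\}}\big]=\E\Big[\sum_k(A_k-A_{k-1})1_{\{A_k\le x\}}\Big]\le x .
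\]
Together these bounds show
\[
\Q[S\ge y]\le\frac\varepsilon2+\frac{3\varepsilon}a+\theta+\frac ay\sqrt{\frac W\theta}.
\]
If $\varepsilon>0$, take $\theta=(3\varepsilon\sqrt W/y)^{2/5}$ and $a=3\varepsilon/\theta$. Each of the last three terms then equals $\theta$, and $3\cdot3^{2/5}<5$. If $\varepsilon=0$, let $a\to0$ and then $\theta\to0$.
\end{proof}

Under Assumption \ref{assGap}, the mean of $S$ is at least a multiple of the length of the sequence $(\mu_k)$ in total variation. Write $\tau_k=\mu_{k-1}(|g_k-1|)$.

\begin{lem}\label{lemTV}
Under Assumption \ref{assGap}, with $\rho=1-\lambda^2$,
\[
\E_\Q[S]\ge\frac\rho8\sum_{k=1}^n\tau_k,\qquad\text{and hence}\qquad\Var(\nu_n(1))\ge\frac{\rho^2}{64\,W}\Big(\sum_{k=1}^n\tau_k\Big)^2 .
\]
\end{lem}

\begin{proof}
We argue as in the easy half of Cheeger's inequality. Let $X$ have law $\mu_k$, and let $Y,Y'$ be conditionally independent with law $K_k(X,\cdot)$. For a measurable set $A$,
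\[
\PP[Y\in A,\,Y'\notin A]=\sigma_k(1_A)^2-\sigma_k(K_k(1_A))^2\ge\rho\,\mu_k(A)(1-\mu_k(A)).
\]
Integrating over the level sets of $h_k$ gives
\[
\E|h_k(Y)-h_k(Y')|\ge\rho\iint|h_k(y)-h_k(y')|\,\mu_k(dy)\mu_k(dy')\ge\rho\,\mu_k(|h_k-1|).
\]
By the triangle inequality and (\ref{pair}), the left side is at most
\[
4\,\E\big[(h_k(Y)-K_k(h_k)(X))_+\big]=4\,\E_\Q[(1-1/R_k)_+]\le4\,\E_\Q[\log_+R_k].
\]
Finally, (\ref{gh}) implies $\tau_k\le\mu_{k-1}(|h_{k-1}-1|)+\mu_k(|h_k-1|)$. Sum over $k$ and apply (\ref{lower2}).
\end{proof}

\section{Product Measures}\label{secProd}

\subsection{The Setting}
From now on, the model of Section \ref{secPre} describes one coordinate. The particles live on $E^d$, with measures $\mu_k^{\otimes d}$, densities $g_k^{\otimes d}$ and kernels $K_k^{\otimes d}$. Objects of the product model carry a superscript $(d)$. In particular $\Q^{(d)}=\Q^{\otimes d}$.

Assumption \ref{assGap} passes to the product with the same $\lambda$. Indeed, $K_k$ preserves the orthogonal decomposition of $L_2(\mu_k)$ into constants and centered functions. So $K_k^{\otimes d}$ preserves the induced decomposition of $L_2(\mu_k^{\otimes d})$, and has norm at most $\lambda$ on each summand other than the constants.

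We assume that the total change in one coordinate is bounded.

\begin{ass}\label{assDens}
There are constants $\gamma_k\ge1$ and $\gamma$ with $g_k\le\gamma_k$ and $\gamma_1\cdots\gamma_n\le\gamma$.
\end{ass}

It follows that $q_{j,k}(1)\le\gamma$. In this section, $c$ and $C$ depend only on $\gamma$ and $\lambda$. We write
\[
\chi_k=\sigma_{k-1}(g_k),\qquad a_k=\sigma_k(h_k)^2,\qquad\ell_k=\log R_k,\qquad D=\sum_{k=0}^n\E_\Q[\ell_k].
\]

\subsection{Concentration along the Ancestral Line}
To apply (\ref{lower1}), we must show that $S^{(d)}$ is large with high probability. We prepare this with two one-dimensional lemmas.

\begin{lem}\label{lemD}
Under Assumptions \ref{assGap} and \ref{assDens},
\[
D\ge\frac\rho{2\gamma}\sum_{k=0}^na_k\ge\frac{\rho}{8\gamma^2}\sum_{k=1}^n\chi_k^2 .
\]
\end{lem}

\begin{proof}
Fix $k$ and regard $U=K_k(h_k)(x)$ and $V=h_k(y)$ as random variables under $J_k$. They take values in $(0,\gamma]$, and $U$ is the conditional mean of $V$ given $x$. Thus
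\begin{equation}\label{UV}
J_k((V-U)^2)=a_k-\sigma_k(K_k(h_k))^2\in[\rho a_k,a_k].
\end{equation}
The function $v\mapsto v\log(v/u)-v+u$ and its derivative vanish at $u$, and its second derivative is at least $1/\gamma$ on $(0,\gamma]$. Hence
\[
\E_\Q[\ell_k]=J_k\big(V\log(V/U)-V+U\big)\ge\rho a_k/(2\gamma).
\]
For the second inequality, (\ref{gh}) gives $\chi_k^2\le2a_{k-1}+2\gamma a_k$.
\end{proof}

\begin{lem}\label{lemCov}
Under Assumptions \ref{assGap} and \ref{assDens}, all $f_0,\ldots,f_n\in B(E\times E)$ satisfy
\[
\Var_\Q\Big(\sum_{k=0}^nf_k(X_{k-1},X_k)\Big)\le C\sum_{k=0}^nJ_k(f_k^2).
\]
\end{lem}

\begin{proof}
Write $Y_k=f_k(X_{k-1},X_k)$. By (\ref{pair}), $\Var_\Q(Y_k)\le\gamma J_k(f_k^2)$. For $j<k$, put
\[
F(x)=g_k(x)\int K_k(x,dy)\,h_k(y)\big(f_k(x,y)-\E_\Q[Y_k]\big).
\]
Then $\mu_{k-1}(F)=0$ and $\mu_{k-1}(F^2)\le\gamma_k\gamma\Var_\Q(Y_k)$. The definition of $\Q$ gives
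\[
\operatorname{Cov}_\Q(Y_j,Y_k)=\int J_j(dx,dy)\,f_j(x,y)\,q_{j,k-1}(F)(y).
\]
The operator $q_{l-1,l}$ maps centered functions in $L_2(\mu_l)$ to centered functions in $L_2(\mu_{l-1})$, with norm at most $\gamma_l^{1/2}\lambda$. Consequently
\[
|\operatorname{Cov}_\Q(Y_j,Y_k)|\le\gamma^{3/2}\lambda^{k-1-j}\,J_j(f_j^2)^{1/2}J_k(f_k^2)^{1/2}.
\]
Summation gives the claim with $C=\gamma+2\gamma^{3/2}/(1-\lambda)$.
\end{proof}

\begin{prop}\label{propS}
Let Assumptions \ref{assGap} and \ref{assDens} hold, and define
\[
L=\sum_{k=1}^n\big(\tau_k^{(d)}+d\chi_k^2\big).
\]
If $L>0$, then $\Q^{(d)}[S^{(d)}<cL]\le CL^{-1/3}$.
\end{prop}

\begin{proof}
We have $S^{(d)}=\sum_k\big(\sum_{j=1}^d\ell_{k,j}\big)_+$, where the sequences $(\ell_{k,j})_k$ are independent copies of $(\ell_k)_k$. Let $m$ be the mean of $S^{(d)}$. Clearly $m\ge dD$. By Lemma \ref{lemD}, and by Lemma \ref{lemTV} for the product model,
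\begin{equation}\label{mbounds}
m\ge cL\qquad\text{and}\qquad d\sum_ka_k\le Cm .
\end{equation}

We first truncate. Let $t\ge\log(3\gamma)$, put $r=\gamma e^{-t}<1/2$, and let $\bar\ell_k$ be the point of $[-t,t]$ closest to $\ell_k$. With $U,V$ as in (\ref{UV}), Chebyshev's inequality bounds both $J_k(U\le1/2)$ and $J_k(V\le1/2)$ by $4a_k$. Since $U,V\le\gamma$,
\begin{align}
\E_\Q|\ell_k-\bar\ell_k|&\le J_k\big(V\log_+(r/U)\big)+J_k\big(V\log_+(r/V)\big)\nonumber\\
&=J_k\big(U\log_+(r/U)\big)+J_k\big(V\log_+(r/V)\big)\le8ra_k.\label{trunc}
\end{align}
In particular $m<\infty$. If $U,V\ge1/2$, then $|\ell_k|\le2|V-U|$. So (\ref{UV}) also gives
\begin{equation}\label{trunc2}
J_k(\bar\ell_k^{\,2})\le(4+8t^2)a_k .
\end{equation}

Let $\bar S=\sum_k\big(\sum_j\bar\ell_{k,j}\big)_+$, and condition on the paths of all coordinates except the $j$-th. With $B_k=\sum_{j'\ne j}\bar\ell_{k,j'}$, the variable $\bar S$ is then a constant plus
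\[
\sum_k\big[(B_k+\bar\ell_{k,j})_+-(B_k)_+\big].
\]
The $k$-th term depends only on the $k$-th transition of coordinate $j$, and its absolute value is at most $|\bar\ell_{k,j}|$. By Lemma \ref{lemCov} and (\ref{trunc2}), the conditional variance is at most $Ct^2\sum_ka_k$. The Efron-Stein inequality (\cite{BLM13}, Theorem 3.1) bounds $\Var(\bar S)$ by the sum over $j$ of the expected conditional variances. With (\ref{mbounds}) and (\ref{trunc}), we obtain
\[
\E|S^{(d)}-m|\le2\,\E|S^{(d)}-\bar S|+\Var(\bar S)^{1/2}\le Ce^{-t}m+Ct\sqrt m .
\]
If $m\ge3\gamma$, the choice $t=\log m$ and Markov's inequality give $\Q^{(d)}[S^{(d)}<m/2]\le Cm^{-1/3}$. For smaller $m$ this holds after enlarging $C$. Since $m\ge cL$, the claim follows.
\end{proof}

\subsection{An Upper Bound on the Variance}
For the upper bound, a weaker form of Assumption \ref{assGap} is enough.

\begin{prop}\label{propUpper}
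Let Assumption \ref{assDens} hold. Suppose that $\lambda<1$ and $\kappa>0$ satisfy
\[
\chi_k\le\kappa\qquad\text{and}\qquad\sigma_k(K_k(f))\le\lambda\sigma_k(f)+\kappa\|f\|_{\sup}
\]
for all $k$ and $f\in B(E)$. Then, under Multinomial Resampling, for all $d$, $N$ and $f\in B(E^d)$,
\[
\E\big[|\nu_n^{(d)}(f)-\mu_n^{\otimes d}(f)|^2\big]\le\|f\|_{\sup}^2\Big[\Big(1+\frac{\exp(Cd\kappa^2)}N\Big)^{n+1}-1\Big].
\]
\end{prop}

\begin{proof}
We recall the expansion of \cite{CDG11}, first for one coordinate. Put $\Pi F(x,y)=F(x,x)$. Given $\F_{k-1}$, the particles at level $k$ are independent and identically distributed, so
\[
\E[\nu_k^{\otimes2}(F)\,|\,\F_{k-1}]=\nu_{k-1}^{\otimes2}\Big(q_{k-1,k}^{\otimes2}\big((1-\tfrac1N)F+\tfrac1N\Pi F\big)\Big).
\]
Likewise $\E[\nu_0^{\otimes2}(F)]=\mu_0^{\otimes2}((1-\frac1N)F+\frac1N\Pi F)$. Iteration gives
\[
\E[\nu_n(f)^2]=\sum_{T\subseteq\{0,\ldots,n\}}N^{-|T|}\big(1-\tfrac1N\big)^{n+1-|T|}M_T(f\otimes f).
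\]
Here $M_T=\mu_0^{\otimes2}\Pi_0q_{0,1}^{\otimes2}\Pi_1\cdots q_{n-1,n}^{\otimes2}\Pi_n$, where $\Pi_k$ equals $\Pi$ for $k\in T$ and the identity otherwise. Each $M_T$ is a positive measure, and $M_\emptyset=\mu_n^{\otimes2}$. Let $m_T$ be its mass. The same formula holds in the product model, where the masses are $m_T^d$. Since $\nu_n^{(d)}(f)$ is unbiased,
\[
\E\big[|\nu_n^{(d)}(f)-\mu_n^{\otimes d}(f)|^2\big]\le\|f\|_{\sup}^2\sum_{T\ne\emptyset}N^{-|T|}m_T^d .
\]
It therefore suffices to prove $m_T\le1+C|T|\kappa^2$.

For $k\in T$ with $k<n$, let $k^+$ be the next element of $T\cup\{n\}$, and put $u_k=q_{k,k^+}(1)$ and $\gamma_k'=\gamma_{k+1}\cdots\gamma_{k^+}$. For all other $k$, put $u_k=1$ and $\gamma_k'=1$. Then $\mu_k(u_k)=1$, $u_k\le\gamma_k'$ and $\prod_k\gamma_k'\le\gamma$. Because $\Pi(f\otimes f')=(ff')\otimes1$, we have $m_T=\mu_0(f_0)$, where
\[
f_n=1,\qquad v_k=q_{k,k+1}(f_{k+1}),\qquad f_k=u_kv_k .
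\]
All these functions take values in $[0,\gamma^2]$. For any $f$ with values in this interval, the decomposition $q_{k-1,k}(f)-\mu_k(f)=g_k(K_k(f)-\mu_k(f))+\mu_k(f)(g_k-1)$ shows
\begin{equation}\label{onestep}
\sigma_{k-1}(q_{k-1,k}(f))\le\gamma_k\lambda\,\sigma_k(f)+2\gamma^3\kappa .
\end{equation}
Iterating (\ref{onestep}) from the constant function gives $\sigma_k(u_k)\le2\gamma^4\kappa/(1-\lambda)$. Next,
\[
\sigma_k(f_k)\le\gamma_k'\sigma_k(v_k)+\gamma^2\sigma_k(u_k)\le\gamma_k'\gamma_{k+1}\lambda\,\sigma_{k+1}(f_{k+1})+C\kappa .
\]
The product of all the factors $\gamma_k'\gamma_{k+1}$ is at most $\gamma^2$. Hence $\sigma_k(f_k)\le C\kappa$, and $\sigma_k(v_k)\le C\kappa$ by (\ref{onestep}). Finally,
\[
\mu_k(f_k)-\mu_{k+1}(f_{k+1})=\operatorname{Cov}_{\mu_k}(u_k,v_k)
\]
vanishes for $k\notin T$ and is at most $C\kappa^2$ for $k\in T$. Summing over $k$ completes the proof.
\end{proof}

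\section{Tempering Schedules}\label{secTemp}

Let $\pi$ be a probability measure on $E$. Let $H:E\to[0,\infty)$ be measurable, not $\pi$-almost surely zero, and with essential infimum zero. For $\beta\in[0,1]$ define
\[
Z(\beta)=\pi(e^{-\beta H}),\qquad\pi_\beta(dx)=Z(\beta)^{-1}e^{-\beta H(x)}\pi(dx).
\]
A \emph{schedule} is a deterministic sequence $0=\beta_0\le\ldots\le\beta_n=1$, and we take $\mu_k=\pi_{\beta_k}$. Assumption \ref{assDens} holds for every schedule, with $\gamma_k=Z(\beta_{k-1})/Z(\beta_k)$ and $\gamma=1/Z(1)$.\bigskip

This is the interpolation used in Section 6 of \cite{S12} between two measures with a bounded relative density. One detail there needs adjusting. With equally spaced temperatures $\beta_k=k/d$, the first normalized density in dimension $d$ has supremum $Z(1/d)^{-d}$, which tends to $\exp(\pi(H))$ and may be unbounded in $d$. The schedule defined by $Z(\beta_k)=\gamma^{-k/d}$ does satisfy $g_k^{\otimes d}\le\gamma$ with $n=d$, and the $O(d^3)$ count of \cite{S12} applies to it.\bigskip

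Let $b$, $p_i$ and $\Lambda_d$ be as in (\ref{Lambda}). From now on, constants may depend on $\pi$, $H$, $b$ and $\lambda$, but not on $d$, the schedule or the particle system. Put $\psi(x)=\min(x,\sqrt x)$, so that $\Lambda_d=\sum_i\psi(dp_i)$. The function $\psi$ is increasing and subadditive, and
\[
\min(a,1)\,\psi(x)\le\psi(ax)\le(a+\sqrt a)\,\psi(x)\qquad\text{for }a,x\ge0.
\]
In particular $\Lambda_d\ge p_0\sqrt d$. We also write $\mathcal I_i=[2^{-i-1},2^{-i}]$ for $i\ge0$.

\subsection{A Short Schedule}

\begin{lem}\label{lemShort}
For every $d$ there is a schedule with $n\le C\Lambda_d$ and $\chi_k^2\le C/d$ for all $k$.
\end{lem}

\begin{proof}
A step from $\beta$ to $\beta'$ has
\[
\chi^2\le\gamma^2\,\pi_\beta\big((1-e^{-(\beta'-\beta)H})^2\big)\le\gamma^3\,\pi\big(e^{-\beta H}\min(1,(\beta'-\beta)H)^2\big).
\]
Put $\phi(x)=x^2e^{-x/2}$ and $v_i=\pi(\phi(2^{-i}H))$. If $[\beta,\beta']$ is a subinterval of $\mathcal I_i$ of relative length $\theta$, it follows that $\chi^2\le\gamma^3\theta^2v_i$.

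If instead $[\beta,\beta']$ is the closure of the union of the $\mathcal I_j$ with $i\le j\le l$, where $l=\infty$ is allowed, then
\[
e^{-\beta H}\min(1,\beta'H)^2\le e\sum_{j=i}^l\phi(2^{-j}H).
\]
To see this, keep only the term $j=i$ when $H\le2^i$, only the term $j=l$ when $H\ge2^l$, and otherwise a term with $1\le2^{-j}H\le2$. Such a step therefore has $\chi^2\le e\gamma^3\sum_{j=i}^lv_j$.

For $m\in\mathbb Z$, let $c_m$ be the maximum of $\phi$ on $[2^mb,2^{m+1}b]$. Then $\sum_m(c_m+\sqrt{c_m})<\infty$ and $v_i\le b^24^{-i}+\sum_jc_{j-i}p_j$. The properties of $\psi$ give
\begin{equation}\label{sumv}
\sum_i\psi(dv_i)\le2b\sqrt d+\Lambda_d\sum_m(c_m+\sqrt{c_m})\le C\Lambda_d .
\end{equation}

Call $i$ heavy if $dv_i>1$. By (\ref{sumv}) there are finitely many heavy indices. Cut each heavy $\mathcal I_i$ into $\lceil\sqrt{dv_i}\,\rceil$ equal steps. Split each maximal run of the other indices greedily into consecutive groups with $d\sum v_j\le2$, such that all groups but the last in the run have $d\sum v_j\ge1$. Use one step for each group. Every step then has $\chi^2\le2e\gamma^3/d$. The number of runs exceeds the number of heavy indices by at most one, so $n\le1+3\sum_i\psi(dv_i)\le C\Lambda_d$.
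\end{proof}

\subsection{The Length of an Arbitrary Schedule}
We now show that the quantity $L$ of Proposition \ref{propS} is at least of order $\Lambda_d$. We need an elementary estimate.

\begin{lem}\label{lemBin}
Let $0\le P'\le P\le1$ and $P>0$. The $L_1$-distance between the laws of $d$ independent Bernoulli trials with success probability $P$ and with success probability $P'$ is at least
\[
\frac1{20}\min\Big(1,\frac{P-P'}P\,\psi(dP)\Big).
\]
\end{lem}

\begin{proof}
Put $t=\psi(dP)/(2dP)$ and $s=d(P-P')t$, so that $t\le1/2$ and $dPt^2\le1/4$. Let $\zeta=e^{\mathrm it}-1$, so that $t/2\le|\zeta|\le t$. Comparing the characteristic functions of the number of successes at $t$, we see that the distance is at least
\[
\big|(1+P\zeta)^d-(1+P'\zeta)^d\big|=|1+P\zeta|^d\,\big|1-(1-z)^d\big|,\qquad z=\frac{(P-P')\zeta}{1+P\zeta}.
\]
Here $|1+P\zeta|^{2d}=(1-P(1-P)|\zeta|^2)^d\ge3/4$ and $s/2\le d|z|\le2s$. If $s\le1/2$, then
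\[
\big|1-(1-z)^d\big|\ge d|z|-\big(e^{d|z|}-1-d|z|\big)\ge d|z|/4,
\]
and the distance is at least $s/10$. If $s>1/2$, increase $P'$ until $s=1/2$. This cannot increase the distance, because it amounts to replacing each trial, with a fixed probability, by a fresh trial with parameter $P$.
\end{proof}

\begin{lem}\label{lemLong}
For every schedule and every $d$ we have $L\ge c\Lambda_d$.
\end{lem}

\begin{proof}
Let $\theta_{k,i}$ be the fraction of $\mathcal I_i$ covered by $[\beta_{k-1},\beta_k]$. Since $\sum_k\theta_{k,i}=1$, it suffices to show for each $k$ that
\begin{equation}\label{goal}
\sum_i\theta_{k,i}\,\psi(dp_i)\le C\big(\tau_k^{(d)}+d\chi_k^2\big).
\end{equation}
Define
\[
B=\{H\le b/2\},\qquad A_i=\{2^ib\le H<2^{i+1}b\},\qquad G_i=\{H\ge2^ib\}.
\]
We have $\mu_{k-1}(B)\ge e^{-b/2}\pi(B)>0$. Suppose that $\theta_{k,i}>0$. Then $\beta_{k-1}\le2^{-i}$, so $\mu_{k-1}(A_i)\ge e^{-2b}p_i$. Moreover $\beta_k-\beta_{k-1}\ge\theta_{k,i}2^{-i-1}$, so for $x\in G_i$ and $y\in B$
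\begin{equation}\label{gdiff}
g_k(y)-g_k(x)\ge e^{-b/2}\big(1-e^{-\theta_{k,i}b/4}\big)\ge c\,\theta_{k,i}.
\end{equation}
Since the sets $A_i$ are disjoint,
\begin{equation}\label{chilow}
\chi_k^2=\frac12\iint(g_k(y)-g_k(x))^2\,\mu_{k-1}(dx)\mu_{k-1}(dy)\ge c\sum_i\theta_{k,i}^2\,p_i .
\end{equation}
If $\theta_{k,i}=1$ or $\theta_{k,i}\psi(dp_i)\ge1$, then $\theta_{k,i}\psi(dp_i)\le\theta_{k,i}^2dp_i$. By (\ref{chilow}), all such terms of (\ref{goal}) sum to at most $Cd\chi_k^2$.

At most two non-zero terms remain, since at most two indices have $0<\theta_{k,i}<1$. For such an $i$, put $P=\mu_{k-1}(G_i)\ge cp_i$ and $P'=\mu_k(G_i)$. As $g_k$ is a decreasing function of $H$, (\ref{gdiff}) gives
\[
P-P'=\int_{G_i}\int_{E\setminus G_i}(g_k(y)-g_k(x))\,\mu_{k-1}(dy)\mu_{k-1}(dx)\ge c\,\theta_{k,i}P .
\]
Recording only which coordinates lie in $G_i$ cannot increase the $L_1$-distance $\tau_k^{(d)}$. Lemma \ref{lemBin} thus yields $\tau_k^{(d)}\ge c\min(1,\theta_{k,i}\psi(dp_i))$, which bounds the remaining terms.
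\end{proof}

\section{Dimension Dependence}\label{secDim}

\subsection{The Optimal Cost}
We keep the setting of Section \ref{secTemp}. As in \cite{S12}, one application of a product kernel is charged $d$, so the \emph{cost} of a particle system on $E^d$ is $dW$. The schedule, the kernels $K_k$ and the particle system may all depend on $d$.

\begin{thm}\label{thmMain}
Fix $\pi$, $H$, $b$ and $\lambda<1$. There are constants $c$, $C$ and $d_0$ with the following properties.
\begin{itemize}
\item[(i)] For every $d$ there is a schedule with $n+1\le C\Lambda_d$ such that Multinomial Resampling with $N\ge C\Lambda_d$ particles satisfies
\[
\E\big[|\nu_n^{(d)}(f)-\pi_1^{\otimes d}(f)|^2\big]\le C\,\|f\|_{\sup}^2\,\frac{\Lambda_d}N\qquad\text{for all }f\in B(E^d),
\]
provided that the one-dimensional kernels satisfy Assumption \ref{assGap}, or merely
\begin{equation}\label{weak}
\sigma_k(K_k(f))\le\lambda\sigma_k(f)+d^{-1/2}\|f\|_{\sup}\qquad\text{for all }f\in B(E).
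\end{equation}
\item[(ii)] For $d\ge d_0$, every schedule, all one-dimensional kernels satisfying Assumption \ref{assGap} and every particle system with work $W$,
\[
\E|\nu_n^{(d)}(1)-1|\ge\min\Big(1,\frac{c\,\Lambda_d}{\sqrt W}\Big).
\]
Along any sequence of such choices with $d\to\infty$ and $W=o(\Lambda_d^2)$, we have $\nu_n^{(d)}(1)\to0$ in probability.
\end{itemize}
In particular, under Assumption \ref{assGap}, for $d\ge d_0$ and $\varepsilon\in(0,1)$, the least cost at which $\nu_n^{(d)}(1)$ has error at most $\varepsilon$ is of order $d\Lambda_d^2/\varepsilon^2$. This holds for the mean absolute error and for the root mean squared error.
\end{thm}

\begin{proof}
For (i), take the schedule of Lemma \ref{lemShort}, apply Proposition \ref{propUpper} with $\kappa=Cd^{-1/2}$, and use $e^x-1\le2x$ on $[0,1]$.

For (ii), let $\varepsilon=\E|\nu_n^{(d)}(1)-1|\le2$. By Lemma \ref{lemLong}, Proposition \ref{propS} and Theorem \ref{thmLower},
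\[
1-C\Lambda_d^{-1/3}\le\frac\varepsilon2+C\Big(\frac{\varepsilon\sqrt W}{\Lambda_d}\Big)^{2/5}.
\]
Since $\Lambda_d\ge p_0\sqrt d$, the left side is at least $3/4$ for $d\ge d_0$. If $\varepsilon\le1$, the last term is then at least $1/4$, which is the stated bound. If $W=o(\Lambda_d^2)$, the inequality forces $\varepsilon\to2$, so that $\E[\min(\nu_n^{(d)}(1),1)]=1-\varepsilon/2\to0$.
\end{proof}

For the variance, the product form of the kernels can be dropped if the schedule obeys a density bound $g_k^{\otimes d}\le\Gamma$, as required in \cite{S12}. In that case $d\chi_k^2\le(1+\chi_k^2)^d-1\le\Gamma\tau_k^{(d)}$. Lemmas \ref{lemTV} and \ref{lemLong} then give $\Var(\nu_n^{(d)}(1))\ge c\Lambda_d^2/(\Gamma^2W)$ for arbitrary kernels on $E^d$ which satisfy Assumption \ref{assGap}.

\begin{cor}\label{corRange}
Under Assumption \ref{assGap} and for fixed $\varepsilon\in(0,1)$, the optimal cost is at least of order $d^2$ and is always $o(d^3)$. It is of order $d^2$ if and only if $\sum_i\sqrt{p_i}<\infty$. This is the case whenever $\pi((\log_+H)^{1+\delta})<\infty$ for some $\delta>0$.
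\end{cor}

\begin{proof}
We know that $\Lambda_d\ge p_0\sqrt d$. As $d\to\infty$, the terms $\psi(dp_i)/d\le p_i$ tend to zero, so $\Lambda_d=o(d)$ by dominated convergence. The terms $\psi(dp_i)/\sqrt d$ increase to $\sqrt{p_i}$, so $\Lambda_d/\sqrt d\to\sum_i\sqrt{p_i}$. The last claim follows from the Cauchy-Schwarz inequality with weights $(1+i)^{1+\delta}$.
\end{proof}

\subsection{The Exponent Three is Optimal}
Let $\pi$ be the standard Gaussian distribution on $\mathbb R$, and let $H$ be smooth and convex. By the Bakry-\'Emery criterion \cite{BGL14}, every $\pi_\beta$ satisfies the Poincar\'e and Logarithmic Sobolev inequalities with the Gaussian constants. The Langevin dynamics thus satisfies the mixing and hypercontractivity conditions of \cite{S12} (Assumption 5 there, with $a_k^*=b_k^*=1$). Run for a time $t>0$, it satisfies our Assumption \ref{assGap} with $\lambda=e^{-t}$.

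\begin{thm}\label{thmCubic}
Let $\pi$ be standard Gaussian, and let $r_d>0$ tend to zero. There is a smooth convex $H:\mathbb R\to(0,\infty)$ with the following property. Fix $\lambda<1$, and choose for each $d$ a schedule, one-dimensional kernels satisfying Assumption \ref{assGap}, and a particle system of cost at most $r_d\,d^3$. Then $\nu_n^{(d)}(1)\to0$ in probability.

For $H(x)=\exp(x+\exp(e^x))$, the same conclusion holds whenever the cost is $O(d^{3-\delta})$ for some $\delta>0$.
\end{thm}

\begin{proof}
Let $H=e^G$, where $G$ is smooth and convex with $G(0)\ge0$ and $G'\ge1$. Then $H$ is convex with infimum zero, and we may take $b=1$. The sets $A_i=\{2^i\le H<2^{i+1}\}$, $i\ge0$, are intervals of length less than one which cover $[0,\infty)$.

Suppose that $x_d\ge0$ and $G'(x_d)\ge d$. Each $A_i$ contained in $[x_d,\infty)$ has length at most $1/d$, and therefore $p_i\le1/d$. These intervals cover $[x_d+1,\infty)$. Hence
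\begin{equation}\label{smallp}
\frac{\Lambda_d}d\ge\sum_{i:\,p_i\le1/d}p_i\ge\pi([x_d+1,\infty)).
\end{equation}

Choose $x_d\to\infty$ so slowly that the right side is at least $r_d^{1/4}$ for large $d$. The function $x\mapsto\max(\{1\}\cup\{d:x_d\le x\})$ is finite and non-decreasing. Let $G'$ be a smooth non-decreasing majorant of it, and let $G(0)=0$. Then $\Lambda_d^2\ge r_d^{1/2}d^2$ for large $d$. So $W\le r_dd^2=o(\Lambda_d^2)$, and Theorem \ref{thmMain}(ii) applies.

For $G(x)=x+\exp(e^x)$ and $d\ge3$ we can take $x_d=\log\log d$. Then (\ref{smallp}) gives $\Lambda_d\ge d\exp(-(\log\log d)^2)$ for large $d$, which proves the last claim.
\end{proof}

\subsection{Intermediate Exponents}
Consider $d$ Poisson counts, all equal to some $y\ge0$, whose log-intensities have independent Student priors $\pi$ with $s>0$ degrees of freedom. Up to an additive constant, $H(x)=e^x-yx$. The Metropolis kernel with independent proposals from $\pi$ satisfies $K_k(x,\cdot)\ge\gamma^{-1}\mu_k$, so Assumption \ref{assGap} holds with $\lambda=1-1/\gamma$.

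For large $i$, the set $\{2^ib\le H<2^{i+1}b\}$ meets the positive half-line in an interval whose length tends to $\log2$ and whose distance from the origin is of order $i$. Its part in the negative half-line has mass $O(2^{-is})$. Thus $p_i\asymp i^{-1-s}$ for large $i$. Splitting the sum (\ref{Lambda}) at $i=d^{1/(1+s)}$ gives the optimal cost
\[
d\Lambda_d^2\asymp\begin{cases}d^2,&s>1,\\ d^2(\log d)^2,&s=1,\\ d^{1+2/(1+s)},&0<s<1.\end{cases}
\]
So every exponent in $[2,3)$ occurs, and the transition takes place at the Cauchy prior.

\subsection{The Role of Resampling}
For bounded $H$, Annealed Importance Sampling already achieves quadratic cost \cite{BCJW14}. In general, even a polynomial cost requires resampling. Let $\delta_n$ be the sum of the $p_i$ with the $n$ largest terms removed.

\begin{prop}\label{propAIS}
Under Assumption \ref{assGap}, if $\delta_n>0$, Annealed Importance Sampling with $N$ particles and any schedule with $n$ steps satisfies
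\[
\E[\min(\nu_n^{(d)}(1),1)]\le\frac C{d\delta_n}+Ne^{-cd\delta_n}.
\]
For standard Gaussian $\pi$ and $H(x)=\exp(x+\exp(e^x))$, it follows that $\nu_n^{(d)}(1)\to0$ in probability whenever $n$ and $N$ grow at most polynomially in $d$.
\end{prop}

\begin{proof}
All but at most $n$ of the intervals $\mathcal I_i$ are covered by a single step. So Lemma \ref{lemD} and (\ref{chilow}) give $D\ge c\delta_n$.

The rest follows the truncation argument of \cite{CD18}. The weight of one coordinate of one particle is $Y=\prod_{k=1}^ng_k(X_{k-1})=\prod_{k=0}^nR_k\le\gamma$. It is the density of $\Q$ with respect to the law of the simulated path, and $\E_\Q[\log Y]=D$. Using $x(\log x)^2\le(x-1)^2\le2\gamma(x\log x-x+1)$ on $(0,\gamma]$, we get $\E_\Q[(\log Y)^2]\le2\gamma D$. By Chebyshev's inequality, the weight $Y^{(d)}$ of a whole particle satisfies $\Q^{(d)}[Y^{(d)}\le e^{dD/2}]\le8\gamma/(dD)$. This bounds the expected contribution to $\nu_n^{(d)}(1)$ of the particles with $Y^{(d)}\le e^{dD/2}$. By Markov's inequality, some particle exceeds this threshold with probability at most $Ne^{-dD/2}$.

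In the example, (\ref{smallp}) with $n^2$ in place of $d$ gives $\delta_n\ge\pi([\log\log(n^2)+1,\infty))-1/n=n^{-o(1)}$. As $\delta_n$ is non-increasing in $n$, we have $d\delta_n\ge d^{1-o(1)}$ for polynomially bounded $n$.
\end{proof}

\subsection{Drift and Minorization}
For $\beta\in[0,1]$, let $P_\beta$ be a Markov kernel on $E$ with stationary distribution $\pi_\beta$. We take $K_k=P_{\beta_k}^t$ and charge $dt$ for one application of $K_k^{\otimes d}$.

\begin{ass}\label{assDrift}
There are a measurable function $V:E\to[1,\infty)$, a measurable set $A$, constants $a<1$, $M<\infty$, $\delta>0$, and probability measures $m_\beta$ with $m_\beta(A)\ge\delta$, such that for all $\beta$
\[
P_\beta(V)\le aV\ \text{ outside }A,\qquad P_\beta(V)\le M\ \text{ on }A,\qquad P_\beta(x,\cdot)\ge\delta\,m_\beta\ \text{ for }x\in A.
\]
\end{ass}

\begin{cor}\label{corDrift}
Under Assumption \ref{assDrift}, the bound of Theorem \ref{thmMain}(i) holds with $t=O(\log d)$, and with $t=1$ if the $P_\beta$ are reversible. The constants may depend on $a$, $M$ and $\delta$. A fixed accuracy is thus reached at cost $O(d\Lambda_d^2\log d)$, and at cost $O(d\Lambda_d^2)=o(d^3)$ in the reversible case.
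\end{cor}

\begin{proof}
By Theorem 1.1 of Baxendale \cite{B05}, $\pi_\beta(V)$ is finite, and there are $r<1$ and $M'$, depending only on $a$, $M$ and $\delta$, such that
\[
|P_\beta^t(f)(x)-\pi_\beta(f)|\le M'V(x)\,r^t\,\|f\|_{\sup}.
\]
The drift condition gives $\pi_\beta(V)\le M/(1-a)$. Hence $\Var_{\pi_\beta}(P_\beta^t(f))\le Cr^t\|f\|_{\sup}^2$, and (\ref{weak}) holds with $\lambda=0$ for some $t=O(\log d)$. In the reversible case we argue as in \cite{RR97}. Since the variance bound holds for all $t$, the spectral measure of every bounded centered $f$ is supported in $[-\sqrt r,\sqrt r]$. So Assumption \ref{assGap} holds with $t=1$ and $\lambda=\sqrt r$.
\end{proof}

We do not know whether the logarithm is needed for non-reversible kernels, or whether Theorem \ref{thmMain}(ii) extends to temperatures chosen adaptively from the particles.

\end{document}
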